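# A Counting Proof of the Equality of Two Bounds for Integrated Lot Sizing and Maintenance Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dansou, Gruson, Lamothe and Legavre showed that their extended formulation of a lot sizing and maintenance problem has the same linear programming bound as its Dantzig-Wolfe reformulation. We give a short counting proof. Denominators are cleared, and the maintenance operations are dealt in chronological order, like cards, to a number of plans. This works whenever capacity is a nonnegative, nonincreasing function of the time since the last maintenance, which includes exponential, dirac and truncated linear degradation. The linear formula printed in the original report has a different form. For that formula, we prove the equality with plans defined as in the original proof, namely as the binary solutions of the maintenance constraints. It can fail if plans are required to record their last maintenance.

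**Keywords:** lot sizing, preventive maintenance, Dantzig-Wolfe decomposition, linear relaxation, systematic sampling

## 1. Introduction

A machine that wears out loses capacity, and maintenance restores this capacity at a price. Lot sizes and maintenance dates are therefore best chosen together. The resulting mixed-integer program can be written in several ways, and the strength of the linear relaxation guides the choice between them.

Dansou et al. [3] compare two formulations. The first records, for each period, the date of the last maintenance. The second has one variable for each complete maintenance plan, and so has exponential size. Their Proposition 1 states that the two relaxations have the same value.

This note makes two contributions. First, it proves the proposition from one observation: when cards are dealt in turn to $N$ players, the players' latest cards are the last $N$ cards dealt. The proof needs no induction, no normalization of an optimal solution, and no theorem on duality or integral polyhedra. Second, it makes the scope of the proposition explicit. The counting argument covers every degradation function with nonnegative coefficients that do not increase with age. The linear formula of [3] is handled by a separate short argument, which depends on the definition of plans used in the proof of [3].

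Section 2 discusses earlier work. Section 3 gives the models and the statement, and Section 4 concludes. The complete proof is in Appendix A.

## 2. Literature review

We first describe the existing proof, and then the origin of the technique used here.

### 2.1. Maintenance and lot sizing

Aghezzaf et al. [1] plan production and preventive maintenance in a single model. Shamsaei and Van Vyve [7] give strong mixed-integer formulations that avoid enumerating maintenance schedules. Dansou et al. [3] combine last-maintenance variables with the facility location formulation of Krarup and Bilde [4]. All our references to [3] are to the report of April 2025.

The only earlier proof of the proposition that we know is in Appendix A of [3]. It is written for exponential degradation and has three parts:

1. An algorithm splits and extends weighted partial plans, always maintaining first the plan that has waited longest.
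2. An exchange argument produces an optimal solution with $z_{kt}=\min\{z_{kk},\,1-\sum_{i=k+1}^{t}z_{it}\}$.
3. An induction over the pairs $(k,t)$, with two cases, shows that the output of the algorithm satisfies the same recursion.

Dealing in turn is a closed form of their priority rule, so the credit for that rule is theirs. The simplification is in the analysis. We do not try to reproduce the values $z_{kt}$, and only compare capacities. Parts 2 and 3 then become unnecessary.

### 2.2. Rounding and lot sizing

The dealing device is classical. Taking every $N$-th entry of a list in which items are repeated according to their weights is the systematic sampling of Madow [6]. It is also a folklore way of decomposing fractional solutions of interval constraints. In lot sizing, Bertsimas et al. [2] use dependent rounding to prove integrality results, and Levi et al. [5] round cumulative fractional orders with a random shift. We borrow this idea, but use no theorem from these papers.

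## 3. The integrated capacitated lot sizing and maintenance problem

### 3.1. Problem description

Items $i\in I$ are produced on one machine of nominal capacity $C_{max}>0$, over the periods $T=\{1,\dots,n\}$, to meet demands $d_{it}$. A maintenance in period $t$ costs $mc_t$.

The variable $x_{ikt}$ is the quantity of item $i$ made in period $k$ for period $t$, the variable $y_{it}$ indicates a setup, and $c_t$ is the available capacity. The variable $z_{kt}$ indicates that, as seen from period $t$, the last maintenance took place in period $k$. In particular, $z_{tt}$ indicates a maintenance in period $t$. We write $G(x,y)$ for the setup and holding cost, whose form plays no role.

### 3.2. Mathematical formulation

We keep the numbering of [3] for this model. The indices range over $i\in I$ and $k,t\in T$ with $k\le t$.

$$(FL\text{-}EM)\qquad \min\; G(x,y)+\sum_{t\in T}mc_t\,z_{tt} \tag{1}$$

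$$\text{s.t.}\quad \sum_{k=1}^{t}x_{ikt}=d_{it} \tag{2}$$

$$x_{ikt}\le d_{it}\,y_{ik} \tag{3}$$

$$\sum_{i\in I}\sum_{l=t}^{n}x_{itl}\le c_t \tag{4}$$

$$c_t=f_t(z) \tag{5}$$

$$c_1\le C_{max}\,z_{11} \tag{6}$$

$$z_{kt}\le z_{kk} \tag{7}$$

$$\sum_{k=1}^{t}z_{kt}\le 1 \tag{8}$$

$$z_{kt}\in\{0,1\},\qquad c_t\ge 0,\qquad x_{ikt}\ge 0,\qquad y_{it}\in\{0,1\}. \tag{9–12}$$

### 3.3. Capacity degradation functions

We call the degradation function $f$ *monotone* if, for every $t\in T$,

$$f_t(z)=\sum_{k=1}^{t}a_{kt}\,z_{kt}\qquad\text{with}\qquad 0\le a_{1t}\le\dots\le a_{tt}\le C_{max}. \tag{13}$$

Thus a more recent maintenance never leaves less capacity. Two of the three functions of [3] are monotone:

- **Exponential:** $a_{kt}=C_{max}\,\alpha^{t-k}$, where $0\le\alpha\le1$.
- **Dirac:** $a_{kt}=C_{max}$ if $t-k\le\gamma$ and $a_{kt}=C_{low}$ otherwise, where $0\le C_{low}\le C_{max}$.

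The third is the **linear** function, printed in [3] as

$$f_t(z)=C_{max}-\beta\,C_{max}\sum_{k=1}^{t}(t-k)\,z_{kt},\qquad \beta\ge0. \tag{14}$$

Because of its constant term, it is not of the form (13). Linear wear can also be modeled in the form (13), by the *truncated linear* function with $a_{kt}=C_{max}\max\{0,\,1-\beta(t-k)\}$.

### 3.4. Dantzig-Wolfe reformulation

As in Appendix A of [3], the decomposition is applied to constraints (5)–(10). A *plan* is therefore a binary vector $z^j$ that satisfies these constraints with $c=f(z^j)$. Let $\Omega$ index the plans. Plan $j$ has cost $M_j=\sum_t mc_t\,z^j_{tt}$ and capacities $C^j_t=f_t(z^j)$. The reformulation is

$$(FL\text{-}M_{DW})\qquad \min\; G(x,y)+\sum_{j\in\Omega}M_j\,w_j \tag{15}$$

subject to (2)–(4), (10)–(12) and

$$\sum_{j\in\Omega}w_j=1,\qquad c_t=\sum_{j\in\Omega}C^j_t\,w_j\quad(t\in T),\qquad w_j\in\{0,1\}\quad(j\in\Omega). \tag{16}$$

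A plan is also described in [3] simply by its maintenance dates. We call a set $S\subseteq T$ of dates a *calendar*, and encode it by setting $z_{kt}=1$ exactly when $k$ is the largest element of $S\cap\{1,\dots,t\}$. If $f$ is monotone, every calendar is a plan. Its cost is $\sum_{t\in S}mc_t$. Its capacity in period $t$ is $a_{kt}$ for this largest element $k$, or $0$ if there is none.

The linear relaxations replace $\{0,1\}$ by $[0,1]$. An infeasible program has value $+\infty$.

**Proposition 1** (Dansou et al. [3]). *Suppose that $f$ is monotone or is given by (14). Then the values $V_1$ and $V_2$ of the linear relaxations of $(FL\text{-}EM)$ and $(FL\text{-}M_{DW})$ are equal. If $f$ is monotone, this remains true when $\Omega$ is restricted to calendars.*

*Proof.* See Appendix A. □

### 3.5. Scope of the statement

The following three remarks are not used in the proof.

**The first period.** The proof in [3] assumes a maintenance in period 1. Ours does not need this. It also applies if $z_{11}=1$ is imposed in both models, because every plan that it constructs then has a maintenance in period 1.

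**The linear function.** Under (14), setting $z_{1t}=\dots=z_{tt}=0$ gives full capacity at no cost in any period $t\ge2$. A calendar cannot do this, and the last sentence of Proposition 1 is false for (14).

For example, take one item, $n=2$, demands $(1,1)$, $C_{max}=1$, $\beta=1/2$, $mc_1=mc_2=1$ and $G=0$. Full capacity is needed in both periods, and (6) forces $z_{11}=1$. Taking $z_{12}=z_{22}=0$ shows that $V_1=1$. The calendars allowed by (6) are $\{1\}$ and $\{1,2\}$, with capacities $1/2$ and $1$ in period 2. All the weight must go to $\{1,2\}$, at cost $2$. The truncated linear function does not have this defect, and Proposition 1 covers it under both definitions of a plan.

**Equal values, different polyhedra.** The proof in [3] announces that the relaxation $Q_1$ of (5)–(10) equals the convex hull $Q_2$ of its points with binary $z$, although it then works only with a suitable optimal solution. This identity is false in general, so it cannot serve as a route to the proposition.

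To see this, take a monotone $f$, $n=5$, $z_{11}=1$,

$$z_{22}=z_{33}=z_{44}=z_{23}=z_{34}=z_{25}=z_{45}=\tfrac12,$$

and all other entries zero. This defines a point of $Q_1$. Any plan with positive weight in a convex decomposition of it must satisfy with equality every inequality that is tight at the point. By nonnegativity, (7), and (8) for $t=3,4,5$, such a plan has

$$z_{22}+z_{33}=z_{33}+z_{44}=z_{22}+z_{44}=1,$$

which has no binary solution.

## 4. Conclusion

For monotone degradation, the equality of the two bounds has an elementary explanation. After scaling by $N$, the relaxation lets each period draw capacity from at most $N$ past maintenance operations. Dealing the operations in turn to $N$ calendars gives every period the $N$ most recent ones, which are the best. Like the original proposition, our result concerns degradation with time. It makes no claim about the variant in Section 3.5 of [3], where capacity falls only when production occurs.

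## Appendix A. Proof of Proposition 1

**Proof that $V_1\le V_2$.** Let $(x,y,c,w)$ be feasible for the relaxation of $(FL\text{-}M_{DW})$, and put $z=\sum_j w_jz^j$. Constraints (5)–(8) are affine and hold for each plan, so they hold for $(c,z)$. Hence $(x,y,c,z)$ is feasible for the relaxation of $(FL\text{-}EM)$, with the same cost.

**Proof that $V_2\le V_1$.** Let $(x,y,c,z)$ be feasible for the relaxation of $(FL\text{-}EM)$. It suffices to find weights $w_j\ge0$ of sum one such that

$$\sum_j M_j\,w_j=\sum_{t\in T} mc_t\,z_{tt}\qquad\text{and}\qquad\sum_j C^j_t\,w_j\ \ge\ f_t(z)\quad\text{for all }t\in T. \tag{A.1}$$

Indeed, raising the capacities preserves (4), so the same $x$ and $y$ then give a solution of the relaxation of $(FL\text{-}M_{DW})$ with the same cost.

*Monotone degradation.* Suppose first that $z$ is rational, and choose an integer $N\ge1$ such that all the numbers $Nz_{kt}$ are integers. For each period $k$, make $Nz_{kk}$ cards dated $k$. List all the cards in order of date, and deal them in turn to $N$ players, so that card number $r$ goes to player $r \bmod N$. Then

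$$\text{any } N \text{ or fewer consecutive cards go to different players.} \tag{A.2}$$

The dates held by a player form a calendar. Each player contributes weight $1/N$ to that calendar.

*Cost.* The cards dated $k$ are consecutive, and there are $Nz_{kk}\le N$ of them. By (A.2), exactly $Nz_{kk}$ players maintain in period $k$. This gives the equality in (A.1).

*Capacity.* Fix $t$ and stop the deal once all cards dated $t$ or earlier are out. Give each dealt card the value $a_{kt}$, where $k$ is its date. A player's capacity in period $t$ is the value of that player's latest card, or $0$ if the player has none. By (A.2), these latest cards are the last $N$ cards dealt, or all the dealt cards if there are fewer than $N$. Their total value is thus $N\sum_jC^j_tw_j$.

By (13), the values are nonnegative and nondecreasing along the list, so no set of at most $N$ dealt cards is worth more than this. Now pick $Nz_{kt}$ cards of each date $k\le t$. These cards exist by (7), there are at most $N$ of them by (8), and they are worth $Nf_t(z)$. This gives the inequality in (A.1).

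If $z$ is not rational, apply the construction to the vector with entries $\lfloor Nz_{kt}\rfloor/N$, which is nonnegative and still satisfies (7) and (8). Let $N\to\infty$. The resulting weights lie in the compact simplex indexed by the calendars, and any limit point satisfies (A.1).

Only calendars were used, so the last sentence of the proposition is proved as well.

*Linear function (14).* Here $c_1=C_{max}$, so (6) gives $z_{11}=1$. Write the point $(z_{22},\dots,z_{nn})$ of the unit cube as a convex combination of binary vectors. Complete each of them by setting the entry $(1,1)$ to $1$ and all entries $(k,t)$ with $k<t$ to $0$. By (14), each completed vector is a plan with capacity $C_{max}\ge f_t(z)$ in every period. The weights of the combination therefore satisfy (A.1). □

**Example.** Let $N=3$ and $(z_{11},z_{22},z_{33},z_{44})=(1,\frac23,\frac23,\frac13)$. The cards are dated $1,1,1,2,2,3,3,4$, and the three calendars are $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3\}$. In period 3, their last maintenances have dates $3$, $2$ and $3$. These are the dates of the last three cards dealt by then.
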